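# Nesterov Damping without Convexity: Convergence of Bounded Trajectories for Tame Functions and of the Inertial Algorithm for Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inertial system with viscous damping $\alpha/t$ and Hessian-driven damping $\beta\ge0$ for a locally Lipschitz function on $\mathbb R^n$ that is tame (for instance semialgebraic or real analytic) but need not be convex. For $\beta=0$, every bounded trajectory has finite length and converges to a critical point if $\alpha>3$, and already if $\alpha>2$ when the gradient is locally Lipschitz. Both thresholds are sharp for finite length. For $\beta>0$, the condition $\alpha>3/2$ suffices. In all these cases the energy converges at the rate $o(1/t^2)$. For a polynomial objective and $\alpha>3/2$, we prove the corresponding results for the associated inertial gradient algorithm, which includes Nesterov's method without restart. Here the iterates must stay in a ball, and the constant step must be small in terms of the polynomial and the ball. The main tool is a virial inequality for tame functions.

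**Keywords.** *Vanishing damping, Hessian-driven damping, Nonconvex optimization, O-minimal structures, Lipschitz selection*

**MSC codes.** *37N40, 34D05, 65K05, 90C26*

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n}\Phi(x),\tag{1}$$

where $\Phi$ is locally Lipschitz, for example a smooth loss plus a finite regularizer. Many accelerated methods for (1) come from the system

$$\ddot x+\frac\alpha t\dot x+\beta\nabla^2\Phi(x)\dot x+\Big(1+\frac{b_0\beta}{t}\Big)\nabla\Phi(x)=0.\tag{2}$$

For $\beta=0$, this is the model of Nesterov's method due to Su, Boyd and Candès [23]. The Hessian term was added in [4, 2]. He and Fang [16] and Barik and Pattanaik [6] obtained forward–backward algorithms from implicit–explicit discretizations of such systems.

For convex problems and $\alpha>3$, trajectories and iterates converge. The analysis in [6] also gives the rate $o(1/d^2)$ for the values after $d$ steps and an inverse cubic rate for the smallest squared subgradient; see also [3]. Jang and Ryu [17] proved convergence at $\alpha=3$ for $\beta=0$. Convex counterexamples below this value are given in [24, 25].

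These positive results depend on convexity, although a standard illustration of Hessian-driven damping, also mentioned in [6], is the nonconvex Rosenbrock polynomial. For gradient flows, tameness can replace convexity: bounded trajectories have finite length, by the theorems of Łojasiewicz [21] and Kurdyka [19]. Their method extends to inertial systems whose viscous damping stays away from zero [14, 1, 8]. It also extends to algorithms with constant momentum below one [18], or with a safeguarding gradient step [20].

Much less is known for vanishing damping. Cabot, Engler and Gadat [9] describe convergence for nonconvex potentials in dimension one. Haraux and Jendoubi [15] use a Łojasiewicz inequality together with further conditions on the potential and the damping. We know of no earlier theorem that gives, for some value of $\alpha$, convergence of all bounded solutions of (2) with $\beta=0$ for every polynomial $\Phi$.

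The difficulty can be seen from the energy $\mathcal E=\Phi(x)+\frac12\|\dot x\|^2$, normalized to have limit zero. For $\beta=0$ it satisfies $\dot{\mathcal E}=-\frac\alpha t\|\dot x\|^2$, so only kinetic energy is dissipated. Suppose that time averages satisfy the *virial inequality*

$$\operatorname{av}\Phi(x)\le\lambda\operatorname{av}\|\dot x\|^2.$$

Then $\mathcal E$ should decay at least like $t^{-2\alpha/(1+2\lambda)}$, which gives finite length when $\alpha>1+2\lambda$. Thus the value of $\lambda$ determines the admissible damping. For convex functions, the vector field $x-x^*$ gives $\lambda=1$. We construct a substitute for this field from tameness alone.

**Main Contribution**

(a) For tame $\Phi$ and $\beta=0$, bounded trajectories have finite length if $\alpha>3$. If $\nabla\Phi$ is locally $\mu$-Hölder, then $\alpha>1+\frac2{1+\mu}$ suffices. In particular, the classical value $\alpha=3$ works for every real analytic function (Theorem 10). These thresholds are sharp for finite length (Theorem 12).

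(b) For $\beta>0$, the same conclusion holds when $\alpha>3/2$. In both (a) and (b), the energy converges at the rate $o(1/t^2)$.

(c) For a polynomial objective, $\alpha>3/2$ and a small step, iterates of the algorithm of [6] that stay in a prescribed ball converge, with the corresponding rates. For Nesterov's method on a coercive polynomial, boundedness is automatic if the step is small in terms of the polynomial and the starting point (Theorem 11).

(d) The proofs rest on a version of the Kurdyka–Łojasiewicz inequality for several points at once (Lemma 7). We combine it with a theorem of Fefferman and Shvartsman [13] and a multiscale argument to obtain the virial inequality (Theorem 9).

Sect. 2 collects preliminaries, and Sect. 3 states the system and the algorithm. Their Lyapunov functions are constructed in Sect. 4. Sect. 5 proves the virial inequality, Sect. 6 the convergence theorems, and Sect. 7 their sharpness. Sect. 8 concludes.

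## 2 Preliminaries

We write $\partial\Phi$ for the Clarke subdifferential and call $x$ critical if $0\in\partial\Phi(x)$.

**Assumption 1.** *The function $\Phi:\mathbb R^n\to\mathbb R$ is locally Lipschitz and tame, meaning that its restriction to each open ball is definable in an o-minimal expansion of the real field.*

This covers locally Lipschitz semialgebraic functions, real analytic functions, and the Lasso and logistic objectives of [6]. We use the following facts [12]:

- Sets described from definable sets by first-order formulas are definable. This includes the graph of $\partial\Phi$ over a ball [7].
- A definable family of nonempty sets has a definable selection.
- A definable real function of $E>0$ is $C^1$ and monotone near $0$. In particular, it has a limit in $[-\infty,+\infty]$.

**Lemma 1** (Theorem 5.8, [11])**.** *Under Assumption 1, every absolutely continuous curve $x$ satisfies, for almost every $t$,*

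$$(\Phi\circ x)'(t)=\langle\xi,\dot x(t)\rangle\quad\text{for all }\xi\in\partial\Phi(x(t)).$$

**Lemma 2** (Fefferman–Shvartsman, Theorem 1.1, [13])**.** *There is $\Gamma=\Gamma(n)\ge1$ with the following property. Assign a nonempty compact convex subset of $\mathbb R^n$ to each point of a metric space. If the restriction of this assignment to every set of at most $2^n$ points has an $L$-Lipschitz selection, then the whole assignment has a $\Gamma L$-Lipschitz selection.*

For an integer $M\ge2$, $E\in(0,1)$ and $r\ge0$, put

$$\kappa_E(r)=\frac1M\,\#\{1\le j\le5M:\ r\le E^{j/M}\}.$$

This semialgebraic function is within $1/M$ of $\log r/\log E$ truncated to $[0,5]$.

**Lemma 3.** *If $u$ is a bounded definable curve in a Euclidean space, then, as $E\downarrow0$,*

$$\big\|Eu'(E)-\kappa_E(\|u(E)\|)\,u(E)\big\|\le\big(\tfrac1M+o(1)\big)\|u(E)\|+o(E^4).$$

*Proof.* Define the order of a component $u_i$ as $\lim Eu_i'/u_i$, or as $+\infty$ if $u_i$ vanishes near $0$. By l'Hôpital's rule the order equals $\lim\log|u_i|/\log E$, so it is nonnegative. If it exceeds $c$, then $u_i/E^c\to0$. The definable function $E(u_i/E^c)'$ must then have limit zero, so $u_i$ and $Eu_i'$ are both $o(E^c)$.

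Let $\omega$ be the least order of a component. If $\omega>4$, the claim follows. Otherwise $Eu'=\omega u+o(\|u\|)$ and $|\kappa_E(\|u\|)-\omega|\le1/M+o(1)$. □

A *gauge* is a positive nondecreasing function $\rho$ on an interval $(0,E_0)$ such that $\int_0\rho(E)\,dE/E<\infty$.

**Lemma 4.** *Let $\rho$ be a gauge, let $E_j\downarrow0$, and let $t_j>0$ satisfy $t_{j+1}/t_j\to1+\delta>1$. Let $C>0$ and $0<c<(1+\delta)^{-2}$. Suppose that, for every large $j$, either $E_{j+1}\le cE_j$ or $t_j\sqrt{E_j}\le C\rho(E_j)$. Then $\sum_jt_j\sqrt{E_j}<\infty$.*

*Proof.* Put $z_j=t_j\sqrt{E_j}$ and $\rho(0)=0$. For large $j$ we have $z_{j+1}\le c'z_j+C'\rho(E_j)$ with $c'<1$. Hence $(z_j)$ is bounded, so $E_j$ is bounded by a decaying geometric sequence. The gauge property gives $\sum\rho(E_j)<\infty$. Summing the recursion proves the claim. □

## 3 The dynamical system and its discretization

Fix $\alpha>0$, $\beta\ge0$ and $b_0\in\mathbb R$, and put $B(t)=1+(b_0-\alpha)\beta/t$. In the variable $v=\dot x+\beta\nabla\Phi(x)$, system (2) becomes

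$$\dot x=v-\beta\xi,\qquad \dot v=-\frac\alpha tv-B(t)\xi,\qquad \xi(t)\in\partial\Phi(x(t)).\tag{3}$$

As in [1, 10], the first-order form also makes sense for nonsmooth $\Phi$. A solution is a locally absolutely continuous pair $(x,v)$ on $[t_0,\infty)$, $t_0>0$, that satisfies (3) almost everywhere with a measurable $\xi$. Uniqueness is not needed.

For a smooth objective $\Phi=\phi$, the algorithm IAFBSC of [6] takes the following form.

**Algorithm 1** (IAFBSC for a smooth objective)

**Initialize:** $\zeta_1=\zeta_0=\nu_0$, $\alpha>1$, $\theta\ge0$, $s>0$, $\beta\ge0$, $\gamma=s+\beta\sqrt s$.

**For** $d=1,2,\dots$, compute

$$\nu_d=\zeta_d+\Big(1-\frac{\alpha}{d+\alpha\theta}\Big)(\zeta_d-\zeta_{d-1})+\Big(1-\frac1{d+\alpha\theta}\Big)\beta\sqrt s\,\nabla\phi(\nu_{d-1}),$$

$$\zeta_{d+1}=\nu_d-\gamma\nabla\phi(\nu_d).$$

The choice $\alpha=3$, $\theta=2/3$, $\beta=0$ is Nesterov's method with momentum $(d-1)/(d+2)$. Set

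$$g_d=\nabla\phi(\nu_d),\qquad p_d=\nu_d-\zeta_d,\qquad u_d=\nu_{d+1}-\nu_d,\qquad a_d=\frac\alpha{d+1+\alpha\theta}.$$

With $\gamma'=\gamma-\beta\sqrt s/\alpha\in(0,\gamma]$, the algorithm reads, for $d\ge1$,

$$u_d=p_{d+1}-\gamma g_d,\qquad p_{d+1}-p_d=-sg_d-n_d,\qquad n_d:=a_d(p_d-\gamma'g_d).\tag{4}$$

## 4 Construction of the Lyapunov functions

For $t$ large enough that $B(t)>0$, define

$$\mathcal E(t)=\Phi(x(t))+\frac{\|v(t)\|^2}{2B(t)}.$$

**Lemma 5.** *Under Assumption 1, every solution of (3) satisfies, for almost every large $t$,*

$$\dot{\mathcal E}(t)=-\beta\|\xi\|^2-\frac{\alpha+O(1/t)}{t}\|v\|^2.\tag{5}$$

*If $x$ is bounded, then $\mathcal E$ converges, $v$ is bounded, and $(x,v)$ is Lipschitz.*

*Proof.* Lemma 1 and (3) give

$$\dot{\mathcal E}=-\beta\|\xi\|^2-\Big(\frac\alpha{tB}+\frac{\dot B}{2B^2}\Big)\|v\|^2.$$

If $x$ is bounded, so are $\Phi(x)$ and $\xi$, and the other claims follow. □

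For the algorithm, the descent lemma leaves an error of order $\|u_d\|^2$, which vanishing friction cannot absorb. For a polynomial, an exact Adams–Bashforth quadrature removes this error.

**Lemma 6.** *Let $\phi$ be a polynomial and $R>0$. There are $\gamma_0\in(0,1]$ and $W\in\mathbb N$, depending only on $(\phi,R)$, and constants $d_0,C_1$, depending only on $(\phi,R,\alpha,\theta,\gamma/s)$, with the following property. For $\gamma\le\gamma_0$, there is a sequence*

$$\mathcal E_d=\phi(\nu_d)+\frac{\|p_d\|^2}{2s}+F_d+F_d'\qquad(d\ge d_0)$$

*such that*

$$|F_d|\le C_1\sum_{j=d-W}^{d-1}\|g_j\|\|u_j\|,\qquad 0\le F_d'\le C_1\sum_{j=d-W}^{d-1}\Big(\gamma\|g_j\|^2+\frac{a_j^2}{\gamma}\|p_j\|^2\Big),\tag{6}$$

*and, whenever $\|\nu_j\|\le R$ for all $j\le d+1$,*

$$\mathcal E_{d+1}-\mathcal E_d\le-\frac\gamma2\|g_d\|^2-(1-C_1a_d)\frac{a_d}s\|p_d\|^2\le0.\tag{7}$$

*Proof.* Let $D\ge2$ bound the degree of $\phi$, and let $W\ge D$. Constants $C$ and $O(\cdot)$ depend only on $(\phi,R)$, while $C_W$ may also depend on $W$. Assume $\gamma\le1$ and $a:=a_{d-W}\le1$, and put

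$$S=\sum_{j=d-W}^d\|g_j\|^2,\qquad P^2=\sum_{j=d-W}^da_j^2\|p_j\|^2.$$

By (4),

$$u_j-u_{j-1}=-sg_j-\gamma(g_j-g_{j-1})-n_j.\tag{8}$$

Hence the deviations $e_i=\nu_{d-i}-(\nu_d-iu_d)$ from a straight line satisfy $\|e_i\|\le C_W(\gamma\sqrt S+P)$ for $0\le i\le W$. A bound of the same form holds for $\|\pi(-i)-g_{d-i}\|$, where $\pi(z)=\nabla\phi(\nu_d+zu_d)$.

Since $\pi$ has degree less than $D$,

$$\max_{[-W,0]}\big(\|\pi\|^2+W^2\|\pi'\|^2\big)\le\frac CW\sum_{i=0}^W\|\pi(-i)\|^2.$$

Indeed, after rescaling to $[-1,0]$, the Riemann sums on the right are positive definite forms on a fixed finite-dimensional space, and they converge to the squared $L^2$ norm. Define

$$G=\max_{0\le i\le D}\|g_{d-i}\|,\qquad V=\max_{[-D,0]}\|\pi'\|+\max_{0\le i\le D}\|g_{d-i}-g_d\|.$$

We obtain

$$G\le CW^{-1/2}\sqrt S+C_W(\gamma\sqrt S+P),\qquad V\le CW^{-3/2}\sqrt S+C_W(\gamma\sqrt S+P).\tag{9}$$

Choose $c_0,\dots,c_{D-1}$ so that $\int_0^1f=\sum_ic_if(-i)$ for all polynomials $f$ of degree less than $D$. Then $\sum c_i=1$, $\sum ic_i=-\frac12$, and

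$$\phi(\nu_{d+1})-\phi(\nu_d)=\sum_ic_i\langle\pi(-i),u_d\rangle.$$

The function $y\mapsto\langle\nabla\phi(y),u_d\rangle$ has gradient $\pi'(-i)$ at $\nu_d-iu_d$. Therefore

$$\langle\pi(-i),u_d\rangle=\langle g_{d-i},u_d\rangle+O(V\|e_i\|+\|e_i\|^2).$$

For $i<D$, (8) gives $\|e_i\|\le C(\gamma G+P)$ and $u_d-u_{d-i}=-isg_d+O(\gamma V+a\gamma G+P)$. Consequently,

$$\phi(\nu_{d+1})-\phi(\nu_d)=\sum_ic_i\langle g_{d-i},u_{d-i}\rangle+\frac s2\|g_d\|^2+\mathrm{err}_d,\tag{10}$$

where, by (9) and Young's inequality,

$$|\mathrm{err}_d|\le C\big(\gamma GV+(\gamma+a)\gamma G^2+(G+V)P+P^2\big)\le\gamma S\Big(\frac C{W^2}+C_W(\gamma+a)\Big)+\frac{C_WP^2}\gamma.$$

Choose $W$ large, and then $\gamma_0$ small and $d_0$ large, so that $C/W^2+C_W(\gamma+a)\le1/(4W+4)$. Then

$$|\mathrm{err}_d|\le\sum_{i=0}^Wh_{d-i},\qquad h_j:=\frac{\gamma\|g_j\|^2}{4(W+1)}+\frac{C_Wa_j^2\|p_j\|^2}\gamma.$$

Set

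$$F_d=\sum_{i=0}^{D-1}c_i\sum_{l=1}^i\langle g_{d-l},u_{d-l}\rangle,\qquad F_d'=\sum_{i=0}^W\sum_{l=1}^ih_{d-l}.$$

These satisfy (6). Expanding $\|p_{d+1}\|^2$ by (4) gives

$$\langle g_d,u_d\rangle+\frac s2\|g_d\|^2+\frac{\|p_{d+1}\|^2-\|p_d\|^2}{2s}=-\gamma\|g_d\|^2-\frac{\langle n_d,p_d\rangle}s+\frac{\|n_d\|^2}{2s}.$$

The increments of $F_d$ and $F'_d$ cancel the delayed terms in (10) and in the bound on $\mathrm{err}_d$. Hence

$$\mathcal E_{d+1}-\mathcal E_d\le-\gamma\|g_d\|^2-\frac{\langle n_d,p_d\rangle}s+\frac{\|n_d\|^2}{2s}+(W+1)h_d.$$

Finally, use

$$\frac{a_d\gamma}{s}\|g_d\|\|p_d\|\le\frac\gamma8\|g_d\|^2+\frac{2\gamma a_d^2}{s^2}\|p_d\|^2,$$

and enlarge $d_0$ so that $a_d^2\gamma/s\le1/8$ and $C_1a_d\le1/2$. This proves (7). □

## 5 A virial inequality for tame functions

Throughout this section, Assumption 1 holds and $K$ is a closed ball. For $x\in K$, define the compact convex set

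$$\partial_E\Phi(x)=\operatorname{conv}\bigcup\{\partial\Phi(y):y\in K,\ \|y-x\|\le E^2\}.$$

Fix $\varepsilon\in(0,\frac14]$ and an integer $M>1/\varepsilon$. Consider finitely many pairs $(x_i,\xi_i)$ with $x_i\in K$ and $\xi_i\in\partial_E\Phi(x_i)$, and write $\Phi_i=\Phi(x_i)$. Given a gauge $\rho_1$, call vectors $(U_i)$ *admissible* if

$$\|U_i\|\le\rho_1(E),\tag{11}$$

$$\big|\langle U_i,\xi_i\rangle-\kappa_E(|\Phi_i|)\Phi_i\big|\le\varepsilon(E+|\Phi_i|),\tag{12}$$

$$\big\|\Delta U-\kappa_E(\|\Delta x\|)\Delta x\big\|\le\varepsilon(\|\Delta x\|+E^4).\tag{13}$$

In (13), $\Delta x$ ranges over all differences $x_i-x_j$ and $x_i-2x_j+x_l$, and $\Delta U$ is the corresponding difference of the $U_i$. For fixed pairs, the admissible families form a compact convex set.

**Lemma 7.** *For every $k$ there is a gauge $\rho_1$ on some interval $(0,E_1)$, with $E^\varepsilon\le\rho_1(E)\le\varepsilon$, such that for $E<E_1$ every family of at most $k$ pairs has admissible vectors.*

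For one point with $\Phi(x)=E$, this gives $\rho_1(E)\|\xi\|\ge(1-2\varepsilon)E$, which is the Kurdyka–Łojasiewicz inequality. The proof extends the curve selection argument of [19].

*Proof.* For a family of $k$ pairs, define its cost as the least value of $\max_i\|U_i\|$ subject to (12) and (13), truncated at $1$. The cost is $1$ if these conditions are infeasible. The supremum $\rho_0(E)$ of the costs is definable. Select definably a family $(x_i(E),\xi_i(E))$ of cost at least $\rho_0(E)/2$.

We claim that $U_i=Ex_i'(E)$ satisfies (12) and (13) for small $E$. Condition (13) follows from Lemma 3 applied to each $\Delta x$.

For (12), use Carathéodory's theorem and definable selection to write $\xi_i$ as a convex combination of $n+1$ vectors $\xi_{il}\in\partial\Phi(y_{il})$, where $\|y_{il}-x_i\|\le E^2$. By Lemma 1, $\langle\xi_{il},y_{il}'\rangle=(\Phi\circ y_{il})'$ outside a null set. That set is definable, hence finite. The functions $y_{il}-x_i$ and $\Phi(y_{il})-\Phi(x_i)$ are $O(E^2)$. By Lemma 3, so are their derivatives multiplied by $E$. Thus

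$$\langle U_i,\xi_i\rangle=E(\Phi\circ x_i)'+O(E^2),$$

and Lemma 3 gives (12).

It follows that $\rho_0(E)\le2E\sum_i\|x_i'(E)\|$. The coordinates of $x_i$ are bounded and monotone near $0$, so $\int_0\rho_0(E)\,dE/E<\infty$. Being definable, $\rho_0$ is therefore nondecreasing near $0$ and has limit zero. Take $\rho_1=\rho_0+E^\varepsilon$. □

A trajectory visits far more than $k$ points, so these local vectors must be assembled into one field. Lipschitz vector fields adapted to singular sets go back to Mostowski [22]. Here we obtain them from Lemma 2.

Consider pairs indexed by $0\le i\le N$, with the metric $d_{ij}=\|x_i-x_j\|+E^4$ for $i\ne j$. Call $(Z_i)_{i=0}^N$ *neutral* if

$$\|Z_i\|\le1,\qquad|\langle Z_i,\xi_i\rangle|\le E+|\Phi_i|,\qquad\|Z_i-Z_j\|\le d_{ij}.$$

Let $\sigma_i$ be the set of values $Z_i$ of neutral families. It is a symmetric compact convex set with nonempty interior. The Hausdorff distance between $\sigma_i$ and $\sigma_j$ is at most $d_{ij}$.

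**Lemma 8.** *Take $\rho_1$ from Lemma 7 with a sufficiently large $k=k(n)$. For $E<E_1$ and any $N$, there are $U_0,\dots,U_N$ such that:*

*(i) conditions (11) and (12) hold, and $\|U_i-U_j\|\le6\Gamma d_{ij}$;*

*(ii) for any three indices $i_-,m,i_+$, there is an admissible triple $U'$ with $U'_m=U_m$ and $U_b-U_b'\in2\Gamma\varepsilon\,\sigma_b$ for $b=i_\pm$.*

*Proof.* Let $\mathcal A_0(I)$ be the set of admissible families on an index set $I$. For $l=0,1$, let $\mathcal A_{l+1}(I)$ consist of the families that extend to an element of $\mathcal A_l(I')$ for every $I'\supset I$ with $|I'\setminus I|\le2^n$. These sets are compact and convex, decrease with $l$, and are preserved by restriction to smaller index sets.

By Helly's theorem in $\mathbb R^{n|I|}$, the set $\mathcal A_{l+1}(I)$ is nonempty if $\mathcal A_l$ is nonempty on all sets of at most $|I|+2^n(n|I|+1)$ indices. For a suitable $k(n)$, we therefore have $\mathcal A_2(I)\neq\varnothing$ whenever $|I|\le2^n$.

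Admissible families are $6$-Lipschitz by (13). Lemma 2 now gives a $6\Gamma$-Lipschitz selection $U_i\in\mathcal A_2(\{i\})$, which proves (i).

For (ii), extend $U_m$ to $U'\in\mathcal A_1(\{i_-,m,i_+\})$. Both $U_b$ and $U_b'$ belong to $\mathcal A_1(\{b\})$, so both extend admissibly to any $2^n$ further indices. The terms containing $\kappa_E$ cancel in the difference $Y$ of two such extensions. Hence

$$Y_b=U_b-U_b',\quad\|Y_i\|\le2\varepsilon,\quad|\langle Y_i,\xi_i\rangle|\le2\varepsilon(E+|\Phi_i|),\quad\|Y_i-Y_j\|\le2\varepsilon d_{ij}.$$

Apply Lemma 2 to the compact convex sets defined by the first three conditions. Dividing the resulting selection by $2\Gamma\varepsilon$ gives a neutral family. □

Part (i) alone would lead to a threshold for $\alpha$ that depends on $\Gamma(n)$. Part (ii) removes this dependence. For a sequence indexed by $0\le i\le N$, write $\operatorname{av}f=\frac1N\sum_if_i$.

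**Theorem 9.** *Let $\lambda\in(0,1]$, $C_0\ge1$ and $\eta\in(0,\frac14]$. There is a gauge $\rho$ on some interval $(0,E_0)$, with $\rho(E)\ge E^\eta$, that has the following property. Let*

$$E<E_0,\qquad E^3\le\tau\le1,\qquad T=N\tau\ge\rho(E)/\sqrt E.$$

*Let $x_i\in K$, $\xi_i\in\partial_E\Phi(x_i)$ and $v_i,r_i,q_i\in\mathbb R^n$, for $0\le i\le N$, satisfy*

$$x_{i+1}-x_i=\tau(v_{i+1}+r_i),\qquad v_{i+1}-v_i=-\tau(\xi_i+q_i)\qquad(i<N),\tag{14}$$

$$\Phi_i\le C_0E,\quad\operatorname{av}(\|v\|^2+|\Phi|)\le C_0E,\quad\operatorname{av}\|r\|^2\le C_0E^{5/4},\quad\operatorname{av}\|q\|^2\le\frac{C_0E}{T^2},\tag{15}$$

$$\operatorname{av}\|\xi\|\le C_0E^{1-\lambda}.\tag{16}$$

*Then*

$$\operatorname{av}\Phi\le\lambda\operatorname{av}\|v\|^2+\eta E.$$

*Proof.* Let $\varepsilon\le\eta$ be chosen at the end. Constants $C$ depend only on $n$ and $C_0$. Terms $o(E)$ are uniform in the sequences as $E\to0$ with $\varepsilon$ fixed.

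Take $U$ and $\rho_1$ from Lemma 8, and put $\rho=2\rho_1/\varepsilon^2$. Choose a power of two $H$ with

$$\frac{\rho_1(E)}{\varepsilon\sqrt E}\le H\tau<\frac{2\rho_1(E)}{\varepsilon\sqrt E}.$$

Then $H\tau\le\varepsilon T$, and $2\le H\le E^{-4}$ for small $E$. Define

$$w_i=v_i+\tau\sum_{l<i}q_l,\qquad V_i=\frac{d_{i,i+1}}\tau+\|w_{i+1}\|+(E+|\Phi_i|)^{1/2}\quad(i<N),$$

and set $V_N=0$. By (14) and (15), $w_{i+1}-w_i=-\tau\xi_i$ and $\operatorname{av}V^2\le CE$.

*Step 1: decomposition into scales.* For an interval of integers $J=[m-h,m+h)$, write

$$|J|=2h\tau,\qquad\Delta_Jx=x_{m+h}-2x_m+x_{m-h}.$$

We call $m\pm h$ its endpoints. For $0\le j\le N-H$, let $\mathcal D_j$ be the family of dyadic subintervals of $[j,j+H)$ with at least two elements. Repeated use of the parallelogram law gives

$$\sum_{i=j}^{j+H-1}\frac{\langle U_{i+1}-U_i,x_{i+1}-x_i\rangle}\tau=\frac{\langle U_{j+H}-U_j,x_{j+H}-x_j\rangle}{H\tau}+\sum_{J\in\mathcal D_j}\frac{\langle\Delta_JU,\Delta_Jx\rangle}{|J|}.\tag{17}$$

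For a function $F$ of intervals, put

$$\mathcal S[F]=\frac1{HT}\sum_{j=0}^{N-H}\sum_{J\in\mathcal D_j}\frac{F_J}{|J|}.$$

An interval with $2h$ elements belongs to at most $H/(2h)$ families $\mathcal D_j$. For $F\ge0$, it follows that

$$\mathcal S[F]\le\sum_{h=1,2,4,\dots,H/2}\ \frac1N\sum_{|J|=2h\tau}\frac{F_J}{|J|^2},\tag{18}$$

where $J\subset[0,N)$. Identity (17) with $x$ in place of $U$ also gives

$$\mathcal S[\|\Delta x\|^2]\le\operatorname{av}\|v\|^2+o(E).\tag{19}$$

Summation by parts in (14), with all sums over $j\le i<j+H$, yields

$$\tau\sum\langle U_i,\xi_i\rangle=\sum\Big\langle U_{i+1}-U_i,\frac{x_{i+1}-x_i}\tau-r_i\Big\rangle+\langle U_j,v_j\rangle-\langle U_{j+H},v_{j+H}\rangle-\tau\sum\langle U_i,q_i\rangle.$$

Insert (17), sum over $j$, and divide by $HT$. The left side becomes $\operatorname{av}(\chi\langle U,\xi\rangle)$, where $0\le\chi_i\le1$ and $\chi_i=1$ except at $2H$ or fewer indices.

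The boundary terms, the terms with $q$, and the first term on the right of (17) contribute at most $C\rho_1\sqrt E/(H\tau)\le C\varepsilon E$. The terms with $r$ contribute at most $C\operatorname{av}(V\|r\|)=o(E)$.

For small $E$, condition (12) implies

$$\langle U_i,\xi_i\rangle\ge\Phi_i-2\varepsilon(E+|\Phi_i|).$$

Indeed, $\kappa_E(|\Phi_i|)\ge1-1/M$ if $0\le\Phi_i\le C_0E$, and $\kappa_E(|\Phi_i|)\le1$ if $\Phi_i<-E^{1+1/M}$. In the remaining case $|\Phi_i|=o(E)$. Since also $\operatorname{av}((1-\chi)\Phi)\le C\varepsilon E$, we obtain

$$\operatorname{av}\Phi\le\mathcal S[\langle\Delta U,\Delta x\rangle]+C\varepsilon E+o(E).\tag{20}$$

*Step 2: the contribution of the force.* Let $\omega_i=(h-|i-m|)_+$. By (14), $\Delta_Jx=A_J+Q_J$, where

$$A_J=-\tau^2\sum_i\omega_i\xi_i=\tau\sum_i\omega_i(w_{i+1}-w_i),\qquad\|Q_J\|\le\tau\sum_{i\in J}\big(\|r_i\|+|J|\|q_i\|\big).$$

Put

$$L_J=\tau\sum_{i\in J}V_i,\qquad R_J=\Big(|J|\,\tau\sum_{i\in J}V_i^2\Big)^{1/2}.$$

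Summation by parts and the Cauchy–Schwarz inequality give $\|A_J\|\le L_J\le R_J$. Moreover, $d_{il}\le L_J$ for $i,l\in[m-h,m+h]$.

At each fixed scale, Jensen's inequality gives

$$\frac1N\sum_J\frac{L_J^2}{|J|^2}\le CE,\qquad\frac1N\sum_J\frac{\|Q_J\|^2}{|J|^2}\le C\Big(E^{5/4}+\frac{|J|^2}{T^2}E\Big).$$

There are $O(\log(1/E))$ scales, and the sum of $|J|/T$ over these scales is at most $2\varepsilon$. From (18), we conclude that

$$\mathcal S\big[L\|Q\|+\|Q\|^2\big]\le C\varepsilon E+o(E),\qquad\mathcal S[\|A\|]\le C\log(1/E)\operatorname{av}\|\xi\|.\tag{21}$$

*Step 3: the admissible triple.* For each $J$, choose $U'$ on $\{m-h,m,m+h\}$ by Lemma 8(ii). If $\|\Delta_Jx\|>E^{\lambda+\varepsilon}$, then (13) gives

$$\langle\Delta_JU',\Delta_Jx\rangle\le(\lambda+3\varepsilon)\|\Delta_Jx\|^2.$$

Otherwise, it gives

$$\langle\Delta_JU',\Delta_Jx\rangle\le7\|\Delta_Jx\|^2+E^8\le14E^{\lambda+\varepsilon}\|A_J\|+14\|Q_J\|^2+E^8.$$

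By (18), $\mathcal S[E^8]\le E^8/\tau^2\le E^2$. Combining these estimates with (16), (19) and (21) yields

$$\mathcal S[\langle\Delta U',\Delta x\rangle]\le\lambda\operatorname{av}\|v\|^2+C\varepsilon E+o(E).\tag{22}$$

*Step 4: comparison with the global field.* The difference $\Delta_JU-\Delta_JU'$ is the sum of the two vectors $y_J=U_b-U'_b$, for $b=m\pm h$. We treat each choice of sign separately. Since $U'_m=U_m$,

$$\|y_J\|\le CL_J,\qquad y_J\in2\Gamma\varepsilon\,\sigma_b.$$

By (21), the terms $\langle y_J,Q_J\rangle$ contribute at most $C\varepsilon E+o(E)$. It remains to estimate $\langle y_J,A_J\rangle$.

For every neutral family $Z$,

$$\langle Z_b,A_J\rangle=-\tau^2\sum_i\omega_i\langle Z_i,\xi_i\rangle+\tau\sum_i\langle\omega_i(Z_b-Z_i),w_{i+1}-w_i\rangle.$$

The first term has absolute value at most $R_J^2$. The sequence $\omega_i(Z_b-Z_i)$ vanishes at both endpoints, and its increments have norm at most $L_J+h\tau V_i$. Summing the second term by parts, we get

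$$|\langle Z_b,A_J\rangle|\le3R_J^2.\tag{23}$$

By John's theorem, $\sigma_b$ lies between a centered ellipsoid and its dilation by $\sqrt n$. Let $\ell_1(b)\ge\dots\ge\ell_n(b)>0$ be the semiaxes of this ellipsoid, in orthonormal directions $e_1,\dots,e_n$. Since $\ell_l(b)e_l\in\sigma_b$, inequality (23) and the bounds on $y_J$ imply

$$|\langle y_J,e_l\rangle|\le C\min\{\varepsilon\ell_l(b),L_J\},\qquad|\langle A_J,e_l\rangle|\le C\min\Big\{L_J,\frac{R_J^2}{\ell_l(b)}\Big\}.\tag{24}$$

Fix $l$. Let $F_J$ be the product of the two left sides of (24), and put $\Lambda=\varepsilon^{-1/2}\ge2$.

First consider intervals with $\ell_l(b)\le\Lambda L_J$. We use $F_J\le C\varepsilon\ell_l(b)L_J$. Let $V_b^*$ be the largest mean of $V$ over an interval with endpoint $b$. Then

$$L_J/|J|\le V_b^*,\qquad\ell_l(b)/|J|\le\Lambda V_b^*.$$

For fixed $b$, the numbers $\ell_l(b)/|J|$ belong to a geometric progression of ratio two. Their sum over these intervals is therefore at most $2\Lambda V_b^*$. By (18) and the Hardy–Littlewood maximal inequality, the contribution to $\mathcal S[F]$ is at most

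$$C\varepsilon\Lambda\operatorname{av}\big((V^*)^2\big)\le C\varepsilon^{1/2}E.$$

Now consider intervals with $\ell_l(b)>\Lambda L_J$. The width

$$\inf_{\dim Y=l-1}\ \max_{z\in\sigma_i}\operatorname{dist}(z,Y),$$

where $Y$ ranges over linear subspaces, lies between $\ell_l(i)$ and $\sqrt n\,\ell_l(i)$. It is $1$-Lipschitz in $\sigma_i$ for the Hausdorff distance. Thus $\ell_l(i)$ and $\ell_l(b)$ agree up to a factor depending only on $n$, for every $i\in J$.

By (24) and $L_J\le R_J$, we have $F_J\le C\min\{\ell_l(b)^2/\Lambda^2,\ R_J^3/\ell_l(b)\}$. Hence

$$\frac{F_J}{|J|}\le C\tau\sum_{i\in J}V_i^2\min\big\{(\Lambda z_{J,i})^{-2},z_{J,i}\big\},\qquad z_{J,i}=\frac{R_J}{\ell_l(i)}.$$

The intervals of $\mathcal D_j$ that contain $i$ form a chain. Along it, $R_J$ grows by a factor of at least $\sqrt2$ at each step. The minima above therefore sum to at most $C\Lambda^{-2/3}$. These intervals contribute at most $C\Lambda^{-2/3}\operatorname{av}V^2\le C\varepsilon^{1/3}E$.

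Sum over $l$ and both signs, and combine with (20) and (22):

$$\operatorname{av}\Phi\le\lambda\operatorname{av}\|v\|^2+C\varepsilon^{1/3}E+o(E).$$

Choosing first $\varepsilon$ and then $E_0$ small enough completes the proof. □

## 6 Convergence analysis of trajectories and iterates

**Theorem 10.** *Let Assumption 1 hold, and let $(x,v)$ be a solution of (3) with $x$ bounded. Suppose that one of the following conditions holds:*

- *(H1) $\beta=0$ and $\alpha>3$;*
- *(H2) $\beta=0$, $\Phi$ has a locally $\mu$-Hölder gradient with $0<\mu\le1$, and $\alpha>1+\frac2{1+\mu}$;*
- *(H3) $\beta>0$ and $\alpha>\frac32$.*

*Then:*

*(i) $\int_{t_0}^\infty\|\dot x\|\,dt<\infty$, and $x(t)$ converges to a critical point $x^*$;*

*(ii) $\mathcal E(t)-\Phi(x^*)=o(1/t^2)$, and in particular $[\Phi(x(t))-\Phi(x^*)]_+=o(1/t^2)$;*

*(iii) $\int_{t_0}^\infty\big(t\|v\|^2+\beta t^2\|\xi\|^2\big)\,dt<\infty$.*

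*Proof.* Subtract a constant from $\Phi$ so that $\mathcal E(t)\to0$. Take $\lambda=1$ under (H1) and $\lambda=1/(1+\mu)$ under (H2). Under (H3), take $\lambda\in(\frac14,1]$ with $\alpha>1+2\lambda$.

Choose $\vartheta$ with $2<\vartheta<\alpha/(\lambda+\frac12)$. Then choose $\delta>0$ and $\eta\in(0,\frac14]$ so small that

$$(1+\delta)^2(1-\vartheta\delta)<1,\qquad\Big(\lambda+\frac12\Big)\frac{(1+\delta)\vartheta}\alpha+\vartheta\delta+\eta<1,\qquad\frac14+\frac\eta2\le\lambda.\tag{25}$$

Put $t_j=(1+\delta)^j$ and $E_j=\mathcal E(t_j)$ for large $j$. Let $\rho$ be given by Theorem 9, for a ball containing the trajectory and a sufficiently large $C_0$. We claim that, for every large $j$,

$$E_{j+1}\le(1-\vartheta\delta)E_j\quad\text{or}\quad\delta t_j\sqrt{E_j}<\rho(E_j).\tag{26}$$

Suppose both alternatives fail. Write $E=E_j>0$ and $T=\delta t_j$, so that $T\ge\rho(E)/\sqrt E\ge E^{\eta-1/2}$. For the moment, let $\operatorname{av}$ denote the time average over $[t_j,t_{j+1}]$. By (5),

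$$\operatorname{av}\|v\|^2\le\Big(\frac{(1+\delta)\vartheta}\alpha+o(1)\Big)E,\qquad\beta\operatorname{av}\|\xi\|^2\le\frac ET.\tag{27}$$

The definition of $\mathcal E$ gives $\Phi(x(t))\le E$ and $\operatorname{av}|\Phi|\le CE$, as well as

$$\operatorname{av}\Phi+\tfrac12\operatorname{av}\|v\|^2\ge(1-\vartheta\delta-o(1))E.\tag{28}$$

We next verify that $\operatorname{av}\|\xi\|\le CE^{1-\lambda}$. Under (H1), this holds because $\xi$ is bounded. Under (H3), it follows from (25) and

$$\operatorname{av}\|\xi\|\le C\sqrt{E/T}\le CE^{3/4-\eta/2}.$$

Under (H2), put $h=E^{\lambda-1/2}\le1$. Integrating (3) over $[t,t+h]$ and using Hölder continuity gives

$$\|\nabla\Phi(x(t))\|\le\frac{\|v(t)\|+\|v(t+h)\|}h+\frac Ch\int_t^{t+h}\|v\|+C\Big(\int_t^{t+h}\|v\|\Big)^\mu.$$

Use this estimate on the first half of $[t_j,t_{j+1}]$ and its backward version on the second half. Jensen's inequality yields

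$$\operatorname{av}\|\xi\|\le C\big(\sqrt E/h+(h\sqrt E)^\mu\big)=2CE^{1-\lambda}.$$

Now sample $x$ and $v$ with a step $\tau\in[E^3,2E^3]$ that divides $T$. Let $\xi_i$ and $q_i$ be the means of $\xi$ and of $\frac\alpha tv+(B-1)\xi$ over the $i$-th step. At the last index, take any $\xi_N\in\partial\Phi(x_N)$ and $q_N=r_N=0$.

Since $(x,v)$ is Lipschitz, we have $\xi_i\in\partial_E\Phi(x_i)$, and (14) holds with $r_i=-\beta\xi_i+O(\tau)$. The sampled means of $\Phi$, $|\Phi|$ and $\|v\|^2$ differ from their time averages by $O(E^3)$. Thus (15) and (16) hold, with a constant $C_0$ independent of $j$ and $\rho$.

Theorem 9, (27) and (28) now give

$$1-\vartheta\delta\le\Big(\lambda+\frac12\Big)\frac{(1+\delta)\vartheta}\alpha+\eta+o(1).$$

This contradicts (25) and proves (26).

By Lemma 4, $\sum_jt_j\sqrt{E_j}<\infty$. From (5),

$$\int_{t_j}^{t_{j+1}}\big(t\|v\|^2+\beta t^2\|\xi\|^2\big)\,dt\le Ct_j^2E_j.$$

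This proves (iii). The Cauchy–Schwarz inequality then gives $\int_{t_j}^{t_{j+1}}\|\dot x\|\le Ct_j\sqrt{E_j}$, so $x$ has finite length and a limit $x^*$.

Since $\liminf\|v(t)\|=0$, the limit of the energy is $\Phi(x^*)$. Monotonicity of $\mathcal E$ and $t_j^2E_j\to0$ prove (ii).

Finally, for fixed $h>0$ and $t\to\infty$,

$$\frac1h\int_t^{t+h}\xi=\frac{v(t)-v(t+h)}h+o(1).$$

The map $\partial\Phi$ is upper semicontinuous and has convex values. Hence $\operatorname{dist}(0,\partial\Phi(x^*))\le2\sup\|v\|/h$. Letting $h\to\infty$ shows that $x^*$ is critical. □

**Remark 1.** If $\Phi$ is coercive, boundedness follows from (5). If $x^*$ is a local minimizer, then (ii) gives $|\Phi(x(t))-\Phi(x^*)|=o(1/t^2)$ and $\|v(t)\|=o(1/t)$.

**Theorem 11.** *Let $\phi$ be a polynomial, $R>0$, $\alpha>3/2$, $\theta\ge0$ and $\beta\ge0$. Suppose that $\gamma\le\gamma_0(\phi,R)$, as in Lemma 6, and that Algorithm 1 generates a sequence with $\|\nu_d\|\le R$ for all $d$. Then:*

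*(i) $\sum_d\|\nu_{d+1}-\nu_d\|<\infty$, and $\nu_d$ and $\zeta_d$ converge to the same critical point $\zeta^*$;*

*(ii) $[\phi(\zeta_d)-\phi(\zeta^*)]_+=o(1/d^2)$;*

*(iii) $\sum_dd^2\|\nabla\phi(\nu_d)\|^2<\infty$, so that $\min_{j\le d}\|\nabla\phi(\nu_j)\|^2=o(1/d^3)$.*

*If $\phi$ is coercive and $\nu_0,\alpha,\theta$ and $\gamma/s$ are fixed, then (i)–(iii) hold for all sufficiently small $\gamma$, without a boundedness assumption.*

*Proof.* In the first part of the proof, constants may depend on all parameters. By (4), $p_d$ is bounded, so $\mathcal E_d$ decreases to a finite limit. Subtract this limit from $\phi$. Put

$$\Omega_d^2=\sum_{j=d-W}^{d-1}\big(\|g_j\|^2+a_j^2\|p_j\|^2\big).$$

For the indices in this sum, (4) gives $\|u_j\|\le\|p_d\|+C\Omega_d$. Thus (6) and Young's inequality imply

$$\Big|\mathcal E_d-\phi(\nu_d)-\frac{\|p_d\|^2}{2s}\Big|\le C\big(\|p_d\|\Omega_d+\Omega_d^2\big),\qquad\phi(\nu_d)\le\mathcal E_d+C\Omega_d^2.\tag{29}$$

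Equations (4) have the form (14) with

$$\tau=\sqrt s,\quad x_d=\nu_d,\quad v_d=\frac{p_d}{\sqrt s},\quad\xi_d=g_d,\quad r_d=-\frac{\gamma g_d}{\sqrt s},\quad q_d=\frac{n_d}s.$$

Choose $\lambda,\vartheta,\delta,\eta$ as under (H3). For large $j$, put $d_j=\lceil(1+\delta)^j\rceil$ and $E=E_j=\mathcal E_{d_j}$. Consider the window $d_j+W\le d<d_{j+1}$, whose duration is $T=(1+o(1))\delta d_j\sqrt s$.

Suppose that $E_{j+1}>(1-\vartheta\delta)E$ and $T\ge\rho(E)/\sqrt E$, where $\rho$ comes from Theorem 9 with a sufficiently large $C_0$. Summing (7) over $d_j\le d<d_{j+1}$ gives the first estimate in (27). It also gives $\sum(\|g_d\|^2+\Omega_d^2)\le CE$ on the window.

By (29), inequality (28) holds, $\phi(\nu_d)\le CE$, and $\operatorname{av}|\phi|\le CE$. Moreover,

$$\operatorname{av}\|r\|^2\le CE/T,\qquad\operatorname{av}\|q\|^2\le CE/T^2,\qquad\operatorname{av}\|g\|\le C\sqrt{E/T}.$$

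Since $T\ge E^{\eta-1/2}$, all hypotheses of Theorem 9 hold. As before, its conclusion contradicts (25) for large $j$.

Lemma 4 therefore gives $\sum_jd_j\sqrt{E_j}<\infty$. By (7),

$$\sum_{d_j\le d<d_{j+1}}\big(d\|p_d\|^2+d^2\|g_d\|^2\big)\le Cd_j^2E_j.$$

This proves (iii). With the Cauchy–Schwarz inequality, it also gives $\sum(\|p_d\|+\|g_d\|)<\infty$, which proves (i).

By (29), $\phi(\zeta^*)=0$. Both $\mathcal E_d$ and $\Omega_d^2$ are $o(1/d^2)$. Claim (ii) follows from (29) and $\phi(\zeta_{d+1})=\phi(\nu_d)+O(\|g_d\|^2)$.

For the last assertion, choose $R$ so that $\{\phi\le\phi(\nu_0)+1\}$ lies in the ball of radius $R-1$. Since $\gamma/s$ is fixed, $d_0$ and $C_1$ stay fixed as $\gamma\to0$. During the first $d_0$ steps, $p_d$ and $u_d$ are $O(\gamma)$. Hence $\mathcal E_{d_0}=\phi(\nu_0)+O(\gamma)$, and for small $\gamma$,

$$\phi(\nu_j)+\frac{\|p_j\|^2}{2s}\le\phi(\nu_0)+1\tag{30}$$

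holds for $j\le d_0$.

Suppose (30) holds for $j\le d$, where $d\ge d_0$. By (4), $u_j=O(\sqrt s)$ for $j\le d$, uniformly in $d$. Thus $\|\nu_{d+1}\|\le R$ and $F_{d+1}=O(\sqrt s)$. Since $\mathcal E_{d+1}\le\mathcal E_{d_0}$ and $F'_{d+1}\ge0$, inequality (30) also holds for $j=d+1$ when $\gamma$ is small. The iterates therefore stay in the ball of radius $R$. □

## 7 Sharpness of the damping thresholds

Power functions are the standard examples for optimal rates of (2) with $\beta=0$; see [5]. They also show that (H1) and (H2) cannot be weakened in Theorem 10. We include the short argument, which uses the Lyapunov function of [23, 3].

**Theorem 12.** *Let $\beta=0$, $\mu\in[0,1]$ and $0<\alpha\le1+\frac2{1+\mu}$. For $\Phi(x)=|x|^{1+\mu}$ on $\mathbb R$, every solution of (3) with $x(t_0)=0$ and $v(t_0)=1$ is bounded and has infinite length.*

*Proof.* Boundedness follows from (5). Put $p=1+\mu$ and $c=2/p$, and define

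$$\mathcal H(t)=t^2\Phi(x)+\tfrac12(tv+cx)^2+\tfrac12c(\alpha-1-c)x^2.$$

Since $x\xi=p\Phi(x)$, we have $\dot{\mathcal H}=(1+c-\alpha)tv^2\ge0$. Hence $\mathcal H(t)\ge t_0^2/2$.

Suppose the length is finite. The last paragraph of the proof of Theorem 10 shows that $x(t)\to0$. The bound on $\mathcal H$ then gives $\liminf t^2\mathcal E(t)>0$. Also, $\dot{\mathcal E}\ge-2\alpha\mathcal E/t$, so $\mathcal E(2t)\ge4^{-\alpha}\mathcal E(t)$.

Integrate the identity

$$(xv)'=\Big(1+\frac p2\Big)v^2-p\mathcal E-\frac\alpha txv$$

over $[t,2t]$. The terms containing $x$ are $o(\sqrt{\mathcal E(t)})=o(t\mathcal E(t))$. Thus $\int_t^{2t}v^2\ge c't\mathcal E(t)$ for some $c'>0$ and all large $t$. Since $|v|\le\sqrt{2\mathcal E(t)}$ on this interval, $\int_t^{2t}|v|$ stays away from zero. This contradicts finite length. □

## 8 Conclusions

For bounded trajectories in finite dimension, tameness can replace convexity in the convergence theory of the damping $\alpha/t$. Without Hessian-driven damping, the exact condition for finite length is $\alpha>3$ on the class of tame locally Lipschitz functions, and $\alpha>2$ on those with a locally Lipschitz gradient. With Hessian-driven damping, $\alpha>3/2$ suffices. For polynomials, small steps and bounded iterates, Algorithm 1 converges under the latter condition, with no restart or test on function values.

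The rates are asymptotic, and the limit need not be a minimizer. We do not claim that $3/2$ is optimal, or that point convergence fails whenever the length is infinite. The discrete result uses exact polynomial quadrature and does not cover a nonsmooth regularizer.

## References

[1] Alvarez, F., Attouch, H., Bolte, J., Redont, P.: A second-order gradient-like dissipative dynamical system with Hessian-driven damping. Journal de Mathématiques Pures et Appliquées 81, 747–779 (2002)

[2] Attouch, H., Chbani, Z., Fadili, J., Riahi, H.: First-order optimization algorithms via inertial systems with Hessian driven damping. Mathematical Programming 193, 113–155 (2022)

[3] Attouch, H., Chbani, Z., Peypouquet, J., Redont, P.: Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity. Mathematical Programming 168, 123–175 (2018)

[4] Attouch, H., Peypouquet, J., Redont, P.: Fast convex optimization via inertial dynamics with Hessian driven damping. Journal of Differential Equations 261, 5734–5783 (2016)

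[5] Aujol, J.-F., Dossal, C., Rondepierre, A.: Optimal convergence rates for Nesterov acceleration. SIAM Journal on Optimization 29, 3131–3153 (2019)

[6] Barik, M., Pattanaik, S.R.: Convergence analysis of an inertial dynamical system with Hessian-driven damping under θ-parametrized implicit–explicit discretization. Preprint

[7] Bolte, J., Daniilidis, A., Lewis, A., Shiota, M.: Clarke subgradients of stratifiable functions. SIAM Journal on Optimization 18, 556–572 (2007)

[8] Boţ, R.I., Csetnek, E.R., László, S.C.: A second-order dynamical approach with variable damping to nonconvex smooth minimization. Applicable Analysis 99, 361–378 (2020)

[9] Cabot, A., Engler, H., Gadat, S.: On the long time behavior of second order differential equations with asymptotically small dissipation. Transactions of the American Mathematical Society 361, 5983–6017 (2009)

[10] Castera, C., Bolte, J., Févotte, C., Pauwels, E.: An inertial Newton algorithm for deep learning. Journal of Machine Learning Research 22(134) (2021)

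[11] Davis, D., Drusvyatskiy, D., Kakade, S., Lee, J.D.: Stochastic subgradient method converges on tame functions. Foundations of Computational Mathematics 20, 119–154 (2020)

[12] van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Mathematical Journal 84, 497–540 (1996)

[13] Fefferman, C., Shvartsman, P.: Sharp finiteness principles for Lipschitz selections. Geometric and Functional Analysis 28, 1641–1705 (2018)

[14] Haraux, A., Jendoubi, M.A.: Convergence of solutions of second-order gradient-like systems with analytic nonlinearities. Journal of Differential Equations 144, 313–320 (1998)

[15] Haraux, A., Jendoubi, M.A.: Asymptotics for a second order differential equation with a linear, slowly time-decaying damping term. Evolution Equations and Control Theory 2, 461–470 (2013)

[16] He, X., Fang, Y.: Accelerated forward-backward algorithms with subgradient corrections. Computational Optimization and Applications (2025)

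[17] Jang, U., Ryu, E.K.: Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof. arXiv:2510.23513 (2025)

[18] Josz, C., Lai, L., Li, X.: Convergence of the momentum method for semialgebraic functions with locally Lipschitz gradients. SIAM Journal on Optimization 33, 3012–3037 (2023)

[19] Kurdyka, K.: On gradients of functions definable in o-minimal structures. Annales de l'Institut Fourier 48, 769–783 (1998)

[20] Li, H., Lin, Z.: Accelerated proximal gradient methods for nonconvex programming. Advances in Neural Information Processing Systems 28 (2015)

[21] Łojasiewicz, S.: Sur les trajectoires du gradient d'une fonction analytique. Seminari di Geometria 1982–1983, Università di Bologna, 115–117 (1984)

[22] Mostowski, T.: Lipschitz equisingularity. Dissertationes Mathematicae 243 (1985)

[23] Su, W., Boyd, S., Candès, E.J.: A differential equation for modeling Nesterov's accelerated gradient method. Journal of Machine Learning Research 17(153), 1–43 (2016)

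[24] The sharp damping threshold for point convergence of Nesterov flow. arXiv:2612.10225 (2026)

[25] Nonconvergent Nesterov trajectories for smooth convex objectives. arXiv:2612.36924 (2026)
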